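# On the Exact Gain in Sample Complexity from Stability to Small Deformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability to small deformations is a standard prior on signals, but deformations do not form a group, and its statistical value cannot be read off from a group size. We determine this value in the model of Bietti, Venturi and Bruna, where the target on $\mathbb S^{d-1}$ averages a smooth function over permutations of the coordinates. Their set of small deformations has about $1.714^d$ elements, and they obtained a gain in sample complexity exponential in $d$. We show that at any fixed Sobolev smoothness $s$ the true gain is $\sqrt{d!}\,e^{O(d)}$. The minimax risk is multiplied by $(1+o(1))(e^2s/(2\pi Dd))^s$, where $D\approx0.814$ is the mean squared displacement of a coordinate. No weighted set of permutations with the same mean squared displacement does better. We also locate the sample size from which the gain is attained.

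## 1 Introduction

Regression in high dimension is slow for generic targets, and symmetries are one of the few widely available remedies. When the target is invariant under a finite group $G$, the benefit is well understood: asymptotically, one sample is worth $|G|$ samples [6, 19]. Small deformations are a richer prior [15], but composing them produces large deformations, so the theory for groups does not apply.

Bietti, Venturi and Bruna [6] proposed a tractable model. The input is a signal on a cycle of $d$ sites, and the target is an average $f^*=S_Gg$ over a set $G$ of permutations of the sites. For their set $\Phi_2$ of small deformations they proved an exponential gain, and they identified the number of permutations as the benchmark for such gains. However, errors at smoothness $s$ decay like $n^{-2s/(2s+d-1)}$, so an exponential gain in $n$ improves the risk only by a constant factor.

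We ask how large the gain really is, and find that it is set by how far the permutations move the sites. Our contributions are the following.

- We express the minimax risk through the return probability of a random walk on permutations after $(d-1)/s$ steps. We also show that no prior of this kind improves the risk over a Sobolev ball by more than a constant until $\log n\gg d^2$ (Section 3).
- We prove a lower bound on this return probability for every symmetric walk, in terms of its mean squared displacement alone, and show that the walk driven by $\Phi_2$ attains it (Section 4).
- We deduce that stability to $\Phi_2$ divides the risk by a factor of order $d^s$, against $d^{2s}$ for invariance to all permutations. We find the exact constant, both for uniform weights and for the best weights on $\Phi_2$ (Section 5).

The main difficulty is the upper bound on the return probability, since one step of the walk moves a positive fraction of the sites at once, under hard local constraints. We compare the logarithm of the transition operator with a sum of local operators. We then compare this sum, without losing a constant, with independent particles on a circle.

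**Related work.** The closest work is [6], which builds on the study of invariant kernels in [16]. Tahmasebi and Jegelka [19] give minimax rates for group actions on manifolds. Averaging over subsets of a group is studied in [20], with invariant functions as the goal. To our knowledge, neither a superexponential gain nor a matching lower bound was known for the deformation model.

On the probabilistic side, Federbush [12] formally compared the walk by nearest-neighbour transpositions with independent diffusions. Spin-wave theory makes such comparisons rigorous for Heisenberg ferromagnets of fixed spin [9, 17]. Our setting has $d$ distinguishable labels and simultaneous, dependent moves. Our first operator comparison is in the spirit of the detectability lemma [1, 2], and the second is a moving particle lemma (see [8]). Other tools are credited where they are used.

## 2 Preliminaries

This section introduces the regression problem, the associated random walk, and the deformations. All asymptotics are for $d\to\infty$ with $s>0$ fixed. The sample size and the weights may depend on $d$.

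**Regression model.** We observe $n$ independent pairs $(x_i,y_i)$, where $x_i$ is uniform on $\mathbb S^{d-1}$ and $y_i$ is $f^*(x_i)$ plus independent standard Gaussian noise. Coordinates are indexed by $\mathbb Z_d$. A *weight* is a probability distribution $h$ on the symmetric group $\mathcal S_d$ with $h(\sigma^{-1})=h(\sigma)$. With $\Delta$ the spherical Laplacian, set
$$
S_hf(x)=\sum_\sigma h(\sigma)f(\sigma\cdot x),\qquad 
\mathcal F_h=\{S_hg:\ \|(I-\Delta)^{s/2}g\|_{L^2}\le1\},
$$
$$
M_n(h)=\inf_{\hat f}\sup_{f^*\in\mathcal F_h}\mathbb E\|\hat f-f^*\|_{L^2}^2 .
$$
We write $\mathrm{Id}$ for the point mass at the identity, so $\mathcal F_{\mathrm{Id}}$ is the Sobolev ball. We do not assume that $S_h$ is positive semidefinite.

**Averaging as a random walk.** Permutations act on $L^2(\mathcal S_d)$, with the uniform probability, by $(\pi f)(\sigma)=f(\pi^{-1}\sigma)$. We think of $\sigma(a)$ as the site occupied by label $a$. Letting $S_h=\sum_\pi h(\pi)\pi$ act on this space, define
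$$
Z_h(t)=\frac1{d!}\operatorname{Tr}|S_h|^t,\qquad \Gamma_h=Z_h\Big(\frac{d-1}{s}\Big)^{-1}.
$$
For even $t$, $Z_h(t)$ is the probability that a product of $t$ independent samples from $h$ is the identity. We always have $1\le\Gamma_h\le d!$, and $\Gamma_h=|G|$ if $h$ is uniform on a subgroup $G$.

The *mean squared displacement* of $h$, modulo translations, is
$$
D_h=\mathbb E_{\sigma\sim h}\ \min_{c\in\mathbb Z_d}\ \frac1d\sum_{u\in\mathbb Z_d}|\sigma(u)-u-c|^2,
$$
where $|\cdot|$ is the cyclic distance to $0$.

**Small deformations.** The set $\Phi_2$ consists of the permutations of $\mathbb Z_d$ induced by bijections $\sigma:\mathbb Z\to\mathbb Z$ such that $\sigma(u+d)=\sigma(u)+d$ and
$$
|\sigma(u)-\sigma(u')-(u-u')|\le2|u-u'|\quad\text{for all }u,u'.
$$
This is the set analysed in [6, Proposition 14], with the lift to $\mathbb Z$ made explicit. Without the lift, $u\mapsto2u$ would qualify for large odd $d$ while its inverse would not.

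Call a partition of $\mathbb Z_d$ into arcs a *tiling* if the lengths of any two adjacent tiles sum to at most 4.

**Lemma 1 (Structure of $\Phi_2$).** *For $d\ge5$, the elements of $\Phi_2$ are the permutations obtained by reversing every tile of a tiling and then translating. This representation is unique.*

For fixed $z>0$, let $h_z$ be the weight on $\Phi_2$ proportional to $z^{\#\{\text{tiles of length }3\}}$. Thus $h_1$ is uniform. Let $q=q_z\in(0,1)$ solve $q/(1-q^2)+zq^4=1$, and put
$$
D_z=\frac{2q^3+8zq^4(1-q^2)^2}{q(1+q^2)+4zq^4(1-q^2)^2}. \tag{1}
$$
Appendix A shows that $D_{h_z}\le D_z+o(1)$ and $|\Phi_2|\sim d\,q_1^{-d}$. Numerically, $1/q_1\approx1.714$ and $D_1\approx0.814$.

## 3 Sample Complexity of Averaged Targets

We first reduce the statistical problem to $\Gamma_h$, using standard arguments for estimation over ellipsoids [21]. The class $\mathcal F_h$ is an ellipsoid in $L^2$. Let $N_h(R)$ be the number of its semi-axes of length at least $R^{-s}$.

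**Lemma 2 (Counting semi-axes).** *If $R\,\Gamma_h^{-1/(d-1)}/d^2\to\infty$, then*
$$
N_h(R)^{1/(d-1)}\sim\frac{eR}{d}\,\Gamma_h^{-1/(d-1)}.
$$

Two rates enter the risk:
$$
r_n(h)=\Big(\frac ed\Big)^{2s}(\Gamma_hn)^{-\frac{2s}{2s+d-1}},\qquad 
r_n^\circ=\Big(\frac ed\Big)^{2s}n^{-\frac{2s}{d-1}}.
$$

**Theorem 3 (Minimax risk of averaged targets).** *Let $n\ge d^{2d}$ and let $h$ be any weight.*

*(a) We have $(1-o(1))\,r_n(h)\le M_n(h)\le(1+o(1))\max\{r_n(h),r_n^\circ\}$.*

*(b) We have $M_n(h)\ge c_s\,r_n^\circ$ for large $d$, where $c_s>0$ depends only on $s$.*

*(c) On the targets in $\mathcal F_h$ that are bounded by a fixed constant, risk at most $(1+o(1))\,r_n(h)$ is achievable.*

So $\Gamma_h$ is the factor that multiplies the sample size. It involves $(d-1)/s$ steps of the walk although the target is averaged only once. The reason is that shrinking a direction by a factor $\mu$ lowers its largest relevant frequency by $\mu^{1/s}$, and the number of harmonics grows like the $(d-1)$-th power of the frequency.

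**Sample size needed for the gain.** We have $r_n^\circ\le r_n(h)$ exactly when $n\ge\Gamma_h^{(d-1)/(2s)}$. In particular $M_n(\mathrm{Id})\sim r_n(\mathrm{Id})$, and Theorem 3 gives
$$
\frac{M_n(h)}{M_n(\mathrm{Id})}\asymp\max\Big\{\Gamma_h^{-2s/d},\ n^{-\frac{4s^2}{(d-1)(2s+d-1)}}\Big\}. \tag{2}
$$
While $\log n=O(d^2)$, even full permutation invariance is worth only a constant factor. The obstruction is a target concentrated near the constant signal, which every permutation fixes.

The bound for groups in [6, Theorem 5] requires $n$ to exceed a power of $C|G|$ with exponent larger than $(d-1)/(2s)$. Equation (2) shows that, over the Sobolev ball, a requirement of this type applies to every estimator.

## 4 Return Probabilities of Local Permutations

We now evaluate $Z_h(t)$ up to a factor $e^{o(d)}$. Throughout this section, $\log d\ll t\ll d^2$.

**Theorem 4 (Lower bound for all weights).** *Fix $D>0$. If $D_h\le D+o(1)$, then*
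$$
Z_h(t)^{1/d}\ge(1-o(1))\frac{e}{\sqrt{2\pi Dt}} .
$$

No assumption is made on the support of $h$ or on the dependence between sites. The next result shows that small deformations are extremal.

**Theorem 5 (Return probability for deformations).** *For every fixed $z>0$,*
$$
Z_{h_z}(t)^{1/d}\sim\frac{e}{\sqrt{2\pi D_zt}} .
$$

The formula has a simple interpretation. A random walk with step variance $D$ returns with probability about $(2\pi Dt)^{-1/2}$. The $d$ labels behave like independent walks, apart from a factor $d^d/d!\approx e^d$ which accounts for their occupying distinct sites.

## 5 Beyond Cardinality: The Gain from Small Deformations

Taking $t=(d-1)/s$ gives our main result.

**Theorem 6 (Exact gain from deformation stability).** *Let $n\ge d^{2d}$.*

*(a) Fix $D>0$. Every weight with $D_h\le D+o(1)$ satisfies*
$$
\Gamma_h^{1/d}\le(1+o(1))\frac1e\sqrt{\frac{2\pi Dd}{s}},\qquad
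\frac{M_n(h)}{M_n(\mathrm{Id})}\ge(1-o(1))\Big(\frac{e^2s}{2\pi Dd}\Big)^s .
$$

*(b) For fixed $z>0$, we have $\Gamma_{h_z}=\sqrt{d!}\,\big(\frac{2\pi D_z}{es}+o(1)\big)^{d/2}$. If $\log n\ge(1+\eta)\frac{d^2\log d}{4s}$ for a fixed $\eta>0$, then*
$$
\frac{M_n(h_z)}{M_n(\mathrm{Id})}\sim\Big(\frac{e^2s}{2\pi D_zd}\Big)^s .
$$

*(c) If $\log n\sim\theta\,d^2\log d$ with $\theta>0$ fixed, this ratio is $d^{-\min\{4s^2\theta,\,s\}+o(1)}$. Hence the threshold in (b) is sharp.*

For bounded targets, which include averages of normalized Lipschitz functions when $s=1$, Theorem 3(c) gives the improved risk as soon as $n\ge d^{2d}$.

**Corollary 7 (Best weights on $\Phi_2$).** *Under the condition on $n$ in Theorem 6(b),*
$$
\inf_{h\text{ supported on }\Phi_2}\frac{M_n(h)}{M_n(\mathrm{Id})}\sim\Big(\frac{e^2s}{4\pi d}\Big)^s .
$$

For $s=1$ and $\log n\ge d^2\log d$, the results compare as follows.

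| Prior | Number of permutations | $M_n(h)/M_n(\mathrm{Id})$, asymptotically |
|---|---|---|
| Translations | $d$ | $1$ |
| A group as large as $\Phi_2$ | $1.714^{d+o(d)}$ | $0.340$ |
| $\Phi_2$, uniform weights | $1.714^{d+o(d)}$ | $1.445/d$ |
| $\Phi_2$, best weights | at most $1.714^{d+o(d)}$ | $0.588/d$ |
| All permutations | $d!$ | $7.389/d^2$ |

**Comparison to [6].** Theorem 13 and Proposition 14 of [6] give a gain of at most $|\Phi_2|$ under the source condition $f^*=S_G^rT_K^rg$, where $T_K$ is a kernel integral operator. At fixed smoothness the exponent $r$ is $O(1/d)$, so that condition retains only a small fractional power of the averaging. Our class uses the definition $f^*=S_Gg$ from the introduction of [6]. The distinction is invisible for groups, where $S_G$ is a projection. For deformations it separates an exponential gain from $\sqrt{d!}$.

## 6 Discussion and Conclusion

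On a logarithmic scale, one averaging over small deformations of a one-dimensional signal gives half the gain of full permutation invariance. No weight with bounded mean squared displacement gives more. The exponent of $n$ is unchanged, so the curse of dimensionality remains, and the sample sizes involved are very large.

Two questions are left open. Our comparison with independent particles uses the cyclic order of the sites, so images require a new argument. Also, our lower bounds concern the whole Sobolev ball, and we have not determined the smallest sample size at which bounded targets enjoy the full gain.

## References

[1] D. Aharonov, I. Arad, Z. Landau, U. Vazirani. The detectability lemma and quantum gap amplification. STOC, 2009.

[2] A. Anshu, I. Arad, T. Vidick. A simple proof of the detectability lemma and spectral gap amplification. arXiv:1602.01210, 2016.

[3] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.

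[4] F. Berezin. Covariant and contravariant symbols of operators. *Math. USSR Izv.*, 1972.

[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under invariance and geometric stability. NeurIPS, 2021.

[7] L. Bregman. Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.*, 1973.

[8] J. P. Chen. The moving particle lemma for the exclusion process on a weighted graph. *Electron. Commun. Probab.*, 2017.

[9] M. Correggi, A. Giuliani, R. Seiringer. Validity of the spin-wave approximation for the free energy of the Heisenberg ferromagnet. *Comm. Math. Phys.*, 2015.

[10] S. Efromovich. *Nonparametric Curve Estimation*. Springer, 1999.

[11] P. Erdős, J. Lehner. The distribution of the number of summands in the partitions of a positive integer. *Duke Math. J.*, 1941.

[12] P. Federbush. A random walk on the permutation group, some formal long-time asymptotic relations. arXiv:math-ph/0701049, 2007.

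[13] W. Hoeffding. A combinatorial central limit theorem. *Ann. Math. Statist.*, 1951.

[14] E. Lieb. The classical limit of quantum spin systems. *Comm. Math. Phys.*, 1973.

[15] S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.*, 2012.

[16] S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. COLT, 2021.

[17] M. Napiórkowski, R. Seiringer. Free energy asymptotics of the quantum Heisenberg spin chain. *Lett. Math. Phys.*, 2021.

[18] G. Soules. New permanental upper bounds for nonnegative matrices. *Linear Multilinear Algebra*, 2003.

[19] B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. NeurIPS, 2023.

[20] B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

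---

Appendices A to D prove the results of Sections 2 to 5, in that order.

## A Proofs for Section 2 (Small Deformations)

### A.1 Proof of Lemma 1 (structure of $\Phi_2$)

By the triangle inequality and injectivity, the defining condition says that all increments $\sigma(u+1)-\sigma(u)$ lie in $\{-1,1,2,3\}$. Cut $\mathbb Z$ into maximal runs with increments $-1$. These are finite by periodicity, and each is mapped decreasingly onto an interval.

If a run $I'$ follows a run $I$, its first point is mapped above $\min\sigma(I)$. The interval $\sigma(I')$ is disjoint from $\sigma(I)$, so it lies above $\sigma(I)$. By surjectivity the two intervals are adjacent. Thus $\sigma$ reverses each run and then translates.

The increment from $I$ to $I'$ equals $|I|+|I'|-1$, which is at most 3 exactly under the tiling condition. This also proves the converse. For $d\ge5$ the four possible increments are distinct modulo $d$, which gives uniqueness. ∎

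### A.2 Markov structure of the tilings

Under $h_z$, the translation is uniform and independent of the involution $\pi$ that reverses the tiles. The law of $\pi$ is invariant under conjugation by translations, so $h_z$ is indeed symmetric. Let $\tau_u$ be the transposition of sites $u$ and $u+1$.

**Lemma 8 (Conditional independence).** *There are a law $p$ on $\{-2,\dots,2\}$ with mean $0$ and variance $D_z$, a constant $\kappa>0$, and for each $\epsilon>0$ an integer $b\ge3$, all independent of $d$, with the following property.*

*Given disjoint arcs $I_1,\dots,I_J$, there is a conditioning under which $\pi=\pi_0\pi_1\cdots\pi_J$, where $\pi_0$ is deterministic and $\pi_1,\dots,\pi_J$ are independent involutions with $\pi_j$ supported in $I_j$. Under this conditioning:*

*(i) If $v\in I_j$ is at distance at least $b$ from both ends of $I_j$, then $\mathbb P(\pi_j(v)=v+\xi)\ge(1-\epsilon)p(\xi)$ for all $\xi$.*

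*(ii) If $I_j=\{u,\dots,u+9\}$, there is a permutation $\rho$ fixing $u+4$ and $u+5$ such that $\pi_j$ equals each of $\rho$ and $\tau_{u+4}\rho$ with probability at least $\kappa$.*

*Proof.* Give a site the state $(m,i)$ if it is the $i$-th site of a tile of length $m$. Its displacement is then $m+1-2i$. Tilings are the closed walks of length $d$ on these six states, with steps $(m,i)\to(m,i+1)$ for $i<m$, and $(m,m)\to(m',1)$ for $m+m'\le4$. The step into $(3,1)$ has weight $z$ and the others have weight 1.

The state $(1,1)$ has a loop. It can reach, and be reached from, every state in at most three steps. So the transfer matrix is primitive.

Condition on the states of all sites except the interior sites of the arcs. The walks inside different arcs are then independent. Let $\pi_j$ reverse the tiles contained in the interior of $I_j$. All other tiles are determined by the conditioning, and $\pi_0$ reverses these.

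By the Perron–Frobenius theorem, the law of the state at a site far from both ends converges to the stationary law of the associated Markov chain, uniformly in the end states. This gives (i), with $p$ the stationary law of the displacement, which is symmetric.

If the Perron eigenvalue is $1/q$, an excursion from $(1,1)$ with length $m$ and weight $w$ has probability $wq^m$. An excursion consists of a singleton followed either by $j\ge0$ tiles of length 2 or by one tile of length 3. The respective probabilities are $q^{1+2j}$ and $zq^4$, and they sum to one, which is the equation for $q$. The total squared displacements are $2j$ and $8$. Dividing their mean by the mean excursion length gives (1).

For (ii), any two end states can be joined by a walk with singletons at $u+3,\dots,u+6$. Merging $u+4$ and $u+5$ into one tile gives a second admissible walk. Both have conditional probability bounded below in terms of $z$. ∎

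By (i), the law of $\pi(v)-v$ tends to $p$, so $D_{h_z}\le D_z+o(1)$. The trace of the $d$-th power of the transfer matrix at $z=1$ gives $|\Phi_2|\sim d\,q_1^{-d}$.

## B Proofs for Section 3 (Minimax Risk)

### B.1 Proof of Lemma 2 (counting semi-axes)

Let $\mathcal P_K$ be the space of homogeneous polynomials of degree $K$. The spherical harmonics of degree at most $K$ form a representation of $\mathcal S_d$ isomorphic to $\mathcal P_K\oplus\mathcal P_{K-1}$.

Let $\mathsf p(K)$ count the partitions of $K$ into at most $d$ parts. The monomials of degree $K$ form $\mathsf p(K)$ orbits, each spanning a representation that embeds in the regular one. Exactly $\mathsf p(K-\binom d2)$ orbits have distinct exponents, and these span regular representations. Hence, as in [11],
$$
d!\,\mathsf p\big(K-\tbinom d2\big)\le\dim\mathcal P_K\le d!\,\mathsf p(K).
$$
Also $K^{d-1}\le(d-1)!\dim\mathcal P_K\le(K+d)^{d-1}$. Therefore an eigenvalue $\mu$ of $|S_h|$ with multiplicity $m\cdot d!$ on $L^2(\mathcal S_d)$ has multiplicity between
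$$
\frac{m\,(K-\binom d2)_+^{d-1}}{(d-1)!}\qquad\text{and}\qquad\frac{2m\,(K+\binom d2+d)^{d-1}}{(d-1)!}
$$
on the harmonics of degree at most $K$.

In degree $k$, the eigenvalue $\mu$ gives the semi-axis $\mu(1+k(k+d-2))^{-s/2}$. This is at least $R^{-s}$ precisely for $k\le K$, for some $K$ between $R\mu^{1/s}-d$ and $R\mu^{1/s}$. Writing $\mathbb E$ for the average over the $d!$ eigenvalues, we obtain
$$
\mathbb E(R\mu^{1/s}-d^2)_+^{d-1}\le(d-1)!\,N_h(R)\le2\,\mathbb E(R\mu^{1/s}+d^2)^{d-1}.
$$
Since $\mathbb E\mu^{(d-1)/s}=1/\Gamma_h$, Minkowski's inequality and Stirling's formula finish the proof. ∎

### B.2 Proof of Theorem 3 (minimax risk)

Define $R_1,R_2$ by $R_1^{-2s}=r_n(h)$ and $R_2^{-2s}=r_n^\circ$. Since $n\ge d^{2d}$ and $\Gamma_h\le d!$, both $R_1\Gamma_h^{-1/(d-1)}$ and $R_2$ are at least of order $d^3$. For fixed $c>0$, Lemma 2 gives
$$
\frac{N_h(cR_1)(cR_1)^{2s}}{n}=(c+o(1))^d,\qquad \frac{N_{\mathrm{Id}}(cR_2)}{n}=(c+o(1))^d. \tag{3}
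$$

**Lower bound in (a).** Take $R=cR_1$ with $c>1$, and let $N=N_h(R)$. The class $\mathcal F_h$ contains the hypercube with coordinates $\pm R^{-s}/\sqrt N$ along its $N$ longest axes. Neighbouring vertices give sample laws at Kullback–Leibler divergence $2nR^{-2s}/N$. Assouad's argument and Pinsker's inequality [21] give
$$
M_n(h)\ge R^{-2s}\Big(1-\sqrt{nR^{-2s}/N}\Big).
$$
The bracket tends to 1 by (3). Now let $c\downarrow1$.

**Upper bounds in (a) and (c).** Let $\Pi$ project on the $N_h(R)$ longest axes, and denote its kernel by $\Pi(x,x')$. Its range lies in the span of the $N_{\mathrm{Id}}(R)$ lowest harmonics. The addition formula therefore gives $\Pi(x,x)\le N_{\mathrm{Id}}(R)$.

Given a pilot estimate $\tilde f$ and $m$ fresh samples, use the corrected projection estimator (cf. [10])
$$
\hat f=\Pi\tilde f+\frac1m\sum_{i=1}^m(y_i-\tilde f(x_i))\,\Pi(x_i,\cdot).
$$
Its conditional mean is $\Pi f^*$, so
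$$
\mathbb E\|\hat f-f^*\|^2\le R^{-2s}+\frac{N_h(R)}m+\frac1m\,\mathbb E\big[(f^*-\tilde f)(x)^2\,\Pi(x,x)\big]. \tag{4}
$$

Fix $c<1$. For bounded targets take $\tilde f=0$, $m=n$ and $R=cR_1$. The last two terms in (4) are $O(N_h(R)/n)=o(R^{-2s})$. Letting $c\uparrow1$ proves (c).

For $h=\mathrm{Id}$ and $\tilde f=0$, the last term is at most $N_{\mathrm{Id}}(R)/m$ even for unbounded targets. Half of the sample therefore gives a pilot with risk $O(r_n(\mathrm{Id}))=O(d^{2s}r_n(h))$ on $\mathcal F_{\mathrm{Id}}\supset\mathcal F_h$.

Apply (4) with this pilot, the other half of the sample, and $R=c\min\{R_1,R_2\}$. By (3) and monotonicity in $R$, the second term is $o(R^{-2s})$. The third is at most $(c+o(1))^d\,O(d^{2s}R^{-2s})=o(R^{-2s})$. Letting $c\uparrow1$ proves (a).

**Proof of (b).** We hide a bump in a region that the sample is likely to miss. Put
$$
u=d^{-1/2}\sum_ix_i,\qquad \eta=\tfrac12n^{-2/(d-1)},\qquad y=\frac{u-1+\eta}{\eta},\qquad \psi=y_+^d .
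$$
The function $\psi$ is invariant under all permutations. A cap of angular radius $\vartheta\le\pi/2$ has measure at most $\frac12\sin^{d-1}\vartheta$. So the support of $\psi$ has measure at most $\frac12(2\eta)^{(d-1)/2}=1/(2n)$.

On functions of $y$,
$$
\Delta=\eta^{-1}\big[(1-y)(1+u)\,\partial_y^2-(d-1)u\,\partial_y\big].
$$
For $m\le d$, this maps $y^m$ to a combination of $y^{m-2},y^{m-1},y^m$ with coefficients $O(d^2/\eta)$. With $j=\lceil s/2\rceil$, it follows that $|(I-\Delta)^j\psi|\le C_s(d^2/\eta)^jy_+^{d-2j}$.

Under the probability measure proportional to $\psi^2$, the law of $y$ is $\mathrm{Beta}(2d+1,\frac{d-1}2)$ tilted by the increasing factor $(1+u)^{(d-3)/2}$. The mean of $y^{-4j}$ is thus at most its mean under the Beta law, which is at most $2^{4j}$ for large $d$. By interpolation,
$$
\|(I-\Delta)^{s/2}\psi\|^2\le C_s'(d^2/\eta)^s\|\psi\|^2 .
$$

Hence $\mathcal F_h$ contains two multiples $\pm f$ of $\psi$ with $\|f\|^2\ge2c_sr_n^\circ$. With probability at least $1/2$, no sample falls in their support. On this event the two targets are indistinguishable, so $M_n(h)\ge\|f\|^2/2$. ∎

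## C Proofs for Section 4 (Return Probabilities)

### C.1 Proof of Theorem 4 (lower bound for all weights)

The proof is a Berezin–Lieb argument [4, 14] with plane waves, followed by a permanent bound that supplies the factor $e^d$. Increasing $D$ by an arbitrarily small constant, we may assume $D_h\le D$. Put $v=Dt$ and fix $\epsilon\in(0,1)$.

Let $\Lambda=\frac{2\pi}d\mathbb Z$. For $k\in\Lambda^d$, define the unit vector $\phi_k(\sigma)=\exp(i\sum_ak_a\sigma(a))$. Poisson summation gives
$$
\theta_v(\xi):=\sum_{k\in\Lambda}e^{-vk^2/2}e^{ik\xi}=\frac d{\sqrt{2\pi v}}\sum_{j\in\mathbb Z}e^{-(\xi+jd)^2/(2v)} .
$$
In particular $\theta_v>0$, and $\theta_v(0)\sim d/\sqrt{2\pi v}$ because $v=o(d^2)$.

**Step 1: one step of the walk.** Let $\nu$ be the probability measure proportional to $e^{-v|k|^2/2}$ on $\Lambda_0=\{k\in\Lambda^d:\sum_ak_a\in2\pi\mathbb Z\}$. The indicator of $\Lambda_0$ is $d^{-1}\sum_{c\in\mathbb Z_d}e^{-ic\sum_ak_a}$. So the normalizing constant of $\nu$ is $d^{-1}\sum_c\theta_v(c)^d\ge\theta_v(0)^d/d$.

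With $Y=d\mathbb Z^d+\mathbb Z(1,\dots,1)$, the same identity gives, for $\xi\in\mathbb Z^d$,
$$
\mathbb E_\nu e^{ik\cdot\xi}=\frac{\sum_{y\in Y}e^{-|\xi+y|^2/(2v)}}{\sum_{y\in Y}e^{-|y|^2/(2v)}}\ge e^{-\operatorname{dist}(\xi,Y)^2/(2v)} .
$$
For the inequality, choose $\xi$ shortest in its class modulo $Y$ and pair $y$ with $-y$, as in [3].

The law $\nu$ is symmetric and exchangeable. Hence $\mathbb E_\nu\langle\phi_k,\pi\phi_k\rangle=\mathbb E_\nu e^{ik\cdot\xi}$ with $\xi_u=\pi(u)-u$. The mean of $\operatorname{dist}(\xi,Y)^2$ under $h$ is $dD_h$. Since $|S_h|\succeq S_h$, Jensen's inequality gives
$$
\mathbb E_\nu\langle\phi_k,|S_h|\phi_k\rangle\ge e^{-d/(2t)} .
$$

**Step 2: many steps.** Let $T=\{k:v|k|^2\ge(1-\epsilon)d\}$. Since $\epsilon(1-\epsilon)<\log(1+\epsilon)$, Chernoff's bound gives, for large $d$,
$$
\nu(T^c)\le d\,e^{\epsilon(1-\epsilon)d/2}\Big(\frac{\theta_{(1+\epsilon)v}(0)}{\theta_v(0)}\Big)^d\le e^{-c_\epsilon d}.
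$$
Apply Jensen's inequality to the spectral measure of $|S_h|$ at $\phi_k$, and then to $\nu$. Using $1\ll t\ll d^2$,
$$
\mathbb E_\nu\big[\mathbf 1_T\langle\phi_k,|S_h|^t\phi_k\rangle\big]\ge\big(e^{-d/(2t)}-e^{-c_\epsilon d}\big)^t\ge\tfrac12e^{-d/2}.
$$
On $T$ we have $e^{-\epsilon v|k|^2/2}\ge e^{(1-\epsilon)^2d/2}e^{-v|k|^2/2}$. Keeping only the terms in $T\cap\Lambda_0$,
$$
\Sigma:=\sum_{k\in\Lambda^d}e^{-\epsilon v|k|^2/2}\langle\phi_k,|S_h|^t\phi_k\rangle\ge\frac{e^{-\epsilon d}\,\theta_v(0)^d}{2d}. \tag{5}
$$

**Step 3: a permanent.** Write $|S_h|^t=\sum_\pi g(\pi)\pi$ in the group algebra. Positivity gives $|g(\pi)|\le g(\mathrm{Id})=Z_h(t)$. Therefore
$$
\Sigma=\sum_\pi g(\pi)\prod_u\theta_{\epsilon v}(\pi(u)-u)\le Z_h(t)\operatorname{per}\big(\theta_{\epsilon v}(u-u')\big)_{u,u'\in\mathbb Z_d}.
$$
The rows of this matrix sum to $d\sum_{k\in2\pi\mathbb Z}e^{-\epsilon vk^2/2}\sim d$, and its entries are at most $\theta_{\epsilon v}(0)=o(d)$.

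Fix an integer $m$. For large $d$, each normalized row has entries at most $1/m$, so it is a convex combination of uniform vectors on $m$-element sets. Bregman's theorem [7] bounds the permanent of a $d\times d$ zero-one matrix with $m$ ones per row by $(m!)^{d/m}$. By multilinearity in the rows (cf. [18]), our permanent is at most $\big((1+o(1))\,d\,(m!)^{1/m}/m\big)^d$.

Combine this with (5), then let $m\to\infty$ and $\epsilon\to0$. Since $(m!)^{1/m}/m\to1/e$, the theorem follows. ∎

### C.2 Proof of Theorem 5 (return probability for deformations)

Theorem 4 gives the lower bound, so we prove the upper bound. Write $D=D_z$. Let $A=\mathbb E\pi$ be the mean of the tile reversal, and let $P$ be the average of the $d$ translations. Then $P$ is an orthogonal projection commuting with $A$, and $S_{h_z}=PA$.

Fix a small $\epsilon>0$, take $b$ from Lemma 8, and put $W=\lceil b/\epsilon^2\rceil$. Constants $C$ depend only on $z$, and constants $C_\epsilon$ may also depend on $\epsilon$. All functions are real.

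Let $c_{u,v}=\tau_{v-1}\cdots\tau_u$. This permutation moves the label at $u$ to $v$ and shifts the labels at $u+1,\dots,v$ down by one. For $0\le v\le W$, define
$$
T_vf(\sigma)=\mathbb E_\rho f(c_{0,v}\rho\sigma),\qquad 
B_0=\frac1D\sum_{v=b}^{W-b}\sum_\xi p(\xi)\,\xi\,T_{v+\xi},
$$
where $\rho$ is a uniform permutation of the sites $1,\dots,W$. Thus $T_v$ averages over the rearrangements of the window $\{0,\dots,W\}$ that place the label from site 0 at site $v$. Let $B_u$ be the translate of $B_0$ by $u$.

**Lemma 9 (Inequalities in one window).** *Let $A_j$ be the conditional mean of $\pi_j$ in Lemma 8.*

*(a) If $I_j=\{u,\dots,u+W\}$, then $A_j^2\preceq I-\frac{(1-\epsilon)D}{W}B_u^*B_u$.*

*(b) If $I_j=\{u,\dots,u+9\}$, then $A_j^2\preceq I-\kappa^2(I-\tau_{u+4})^2$.*

*Proof.* With $\pi_j'$ an independent copy of $\pi_j$,
$$
I-A_j^2=\mathbb E(\pi_j-A_j)^2=\tfrac12\mathbb E(\pi_j-\pi_j')^2 .
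$$
Keeping only the two outcomes in Lemma 8(ii) proves (b).

For (a), take $u=0$ and condition on the labels outside the window. The other $N=W+1$ labels are arranged uniformly in the window. For a centred function $F$ of this arrangement, set $y_a(v)=\mathbb E[F\mid\sigma(a)=v]$. This array has zero row and column sums.

Let $Y=\sum_ay_a(\sigma(a))$. Hoeffding's variance formula [13] gives $\mathbb EY^2=\frac1{N-1}\sum_{a,v}y_a(v)^2$, while $\mathbb E[FY]=\frac1N\sum_{a,v}y_a(v)^2$. By Cauchy–Schwarz,
$$
\frac1N\sum_{a,v}y_a(v)^2\le\frac N{N-1}\|F\|^2 .
$$
Apply this to $F=(\pi_j-A_j)f$ and average over $\pi_j$. With $m_a(v)=\mathbb E[f\mid\sigma(a)=v]$, we obtain
$$
\frac1N\sum_{a,v}\operatorname{Var}\big(m_a(\pi_j(v))\big)\le\frac{W+1}{W}\langle f,(I-A_j^2)f\rangle . \tag{6}
$$

If $a$ is the label at site 0, then $T_vf=m_a(v)$, so
$$
B_0f=\frac1D\sum_{v=b}^{W-b}\operatorname{Cov}_{\xi\sim p}\big(\xi,m_a(v+\xi)\big).
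$$
A variance is a minimum of mean squares. Lemma 8(i) therefore gives $(1-\epsilon)\operatorname{Var}_p(m_a(v+\xi))\le\operatorname{Var}(m_a(\pi_j(v)))$ for $b\le v\le W-b$. Two applications of Cauchy–Schwarz yield
$$
(B_0f)^2\le\frac{W-1}{(1-\epsilon)D}\sum_v\operatorname{Var}\big(m_a(\pi_j(v))\big).
$$
The label $a$ is uniform among the $N$ labels. Averaging over it and using (6) proves (a), since $(W-1)(W+1)/W\le W$. ∎

We combine the windows in the operator
$$
L=(1-\epsilon)\frac{\lfloor d/(W+1)\rfloor}{d}\cdot\frac{(1-\epsilon)D}{W}\sum_uB_u^*B_u+\epsilon\,\frac{\lfloor d/10\rfloor}{d}\,\kappa^2\sum_u(I-\tau_u)^2,
$$
which commutes with $P$.

**Lemma 10 (From windows to the whole cycle).** *We have $d!\,Z_{h_z}(t)\le\operatorname{Tr}(Pe^{-tL/2})$.*

*Proof.* Fix disjoint arcs of one of the two lengths in Lemma 9. Write the corresponding inequalities as $A_j^2\preceq I-H_j\preceq e^{-H_j}$. The operators $H_j$ do not depend on the conditioning, and operators belonging to different arcs commute. By Jensen's inequality,
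$$
\|Af\|^2\le\mathbb E\|\pi_0A_1\cdots A_Jf\|^2\le\langle f,e^{-H}f\rangle,\qquad H=\sum_jH_j .
$$
Thus $A^2\preceq e^{-H}$. The logarithm is operator monotone [5, Chapter V], so for $\eta>0$,
$$
\log(A^2+\eta I)\preceq-H+\eta\,e^{\|H\|}I .
$$
The left side does not depend on the arcs, so we may average this inequality over different choices of arcs.

Take $\lfloor d/(W+1)\rfloor$ arcs of the first length with probability $1-\epsilon$, and $\lfloor d/10\rfloor$ arcs of the second length otherwise, and translate the family uniformly. The mean of $H$ is $L$. Restrict the averaged inequality to the range of $P$, compare eigenvalues by the min–max principle, and let $\eta\to0$. ∎

**Lemma 11 (Moving one label).** *For large $d$, every $f$ with $Pf=f$, and $0\le r\le d-1$,*
$$
d\,\|c_{0,r}f-f\|^2\le\Big((1+C\epsilon)\frac{r^2}{D}+C_\epsilon r\Big)\langle f,Lf\rangle .
$$

*Proof.* Since $f$ is translation invariant, $\gamma=\|B_uf\|$ and $\delta=\|\tau_uf-f\|$ do not depend on $u$. For large $d$,
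$$
\langle f,Lf\rangle\ge(1-\epsilon)^4\frac{Dd\,\gamma^2}{W^2}+\frac{\epsilon\kappa^2d\,\delta^2}{20}. \tag{7}
$$

*Crossing one window.* Since $p$ is centred,
$$
\sum_\xi p(\xi)\,\xi\,T_{v+\xi}=\sum_\xi p(\xi)\,\xi\,(T_{v+\xi}-T_v)=\sum_{i=-2}^{1}\omega_i\,(T_{v+i+1}-T_{v+i}),
$$
where $\omega_i\ge0$ and $\sum_i\omega_i=D$. Hence $B_0=\sum_{v=0}^{W-1}\alpha_v(T_{v+1}-T_v)$, where $0\le\alpha_v\le1$ and $\alpha_v=1$ except for at most $2b+2$ indices. As $\|(T_{v+1}-T_v)f\|\le\delta$, we get
$$
\|(T_W-T_0)f\|\le\gamma+(2b+2)\delta . \tag{8}
$$

*Crossing many windows.* Let $f_v(\sigma)=f(c_{0,v}\sigma)$ and $J=\lfloor r/W\rfloor$. For $0\le j<J$, let $Q_j$ average over permutations of the sites $jW+1,\dots,(j+1)W$. These are commuting orthogonal projections. Put $Q=\prod_jQ_j$.

The cycle $c_{0,jW}$ commutes with the permutations defining $Q_j$. Therefore $Q_j(f_{(j+1)W}-f_{jW})$ is the translate of $T_W-T_0$ by $jW$, applied to $f$ and evaluated at $c_{0,jW}\sigma$. Telescoping and using (8),
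$$
\|Q(f_{JW}-f_0)\|\le J\big(\gamma+(2b+2)\delta\big).
$$

A permutation of $W$ consecutive sites is a product of at most $W^2$ adjacent transpositions, so $\|(I-Q_j)f_0\|\le W^2\delta$. The same holds for $f_{JW}$, since conjugation by $c_{0,JW}$ shifts these sites by one. Because $I-Q\preceq\sum_j(I-Q_j)$, both $\|(I-Q)f_0\|$ and $\|(I-Q)f_{JW}\|$ are at most $\sqrt J\,W^2\delta$.

Finally, $\|f_r-f_{JW}\|\le\min\{r,W\}\,\delta$. Altogether,
$$
\|c_{0,r}f-f\|=\|f_r-f_0\|\le\frac rW\gamma+4\epsilon^2r\,\delta+3W^2\sqrt r\,\delta .
$$
Bound $\gamma$ and $\delta$ by (7), and square using $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$. ∎

We can now finish the proof of Theorem 5.

**Step 1: embedding into independent particles.** Let $m=d^5$, and let $x$ be uniform on $\mathbb Z_m^d$. If the coordinates are distinct, let $\sigma_x(a)\in\mathbb Z_d$ be the rank of $x_a$, using representatives in $\{0,\dots,m-1\}$.

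For $f$ with $Pf=f$, set $Uf(x)=f(\sigma_x)$, and set $Uf(x)=0$ if two coordinates coincide. Then $\|Uf\|^2\ge(1-d^{-3})\|f\|^2$. Moreover, $Uf$ depends only on the cyclic order of the points.

Fix a large integer $\ell$, depending on $\epsilon$. Let $\zeta$ be uniform on the integers in $[-\ell d^4,\ell d^4]$. With $\mathbf e_a$ the coordinate vectors, consider the quadratic form
$$
\mathcal E(F)=\sum_{a}\mathbb E\,|F(x+\zeta\mathbf e_a)-F(x)|^2 .
$$

We bound $\mathcal E(Uf)$. From a configuration without ties, a jump creates a tie with probability at most $d^{-3}$. By reversibility, the terms involving a tie contribute at most $2d^{-2}\|f\|^2$.

For the other terms, choose $a$ uniformly, and condition on the unlabelled set of points, the point that jumps, and $\zeta$. The labelling $\sigma_x$ is still uniform. If the jump passes $X$ other points, the ranks change, up to a translation, by a translate of $c_{0,X}$ or of its inverse. The conditional mean square is therefore $\|c_{0,X}f-f\|^2$.

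Given only $\zeta$, the number $X$ is binomial with mean at most $|\zeta|/d^4$. So $\mathbb EX\le\ell$ and $\mathbb EX^2\le\ell^2/3+2\ell$. If $\ell$ is large enough, Lemma 11 gives
$$
\mathcal E(Uf)\le(1+C\epsilon)\frac{\ell^2}{3D}\langle f,Lf\rangle+2d^{-2}\|f\|^2 . \tag{9}
$$

**Step 2: comparing traces.** Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L$ on the range of $P$, and let $\mu_1\le\mu_2\le\cdots$ be those of $\mathcal E$. The map $U$ is injective, so (9) and the min–max principle give
$$
\frac{t\lambda_j}2\ge\beta\mu_j-o(1),\qquad \beta=(1-C\epsilon)\frac{3Dt}{2\ell^2},
$$
uniformly in $j$. Here we used $t=o(d^2)$.

The form $\mathcal E$ is diagonal in the Fourier basis. Its eigenvalues are $\sum_a\psi(k_a)$, where
$$
\psi(k)=2\,\mathbb E\big[1-\cos(k\zeta/d^4)\big],\qquad k\in\tfrac{2\pi}d\mathbb Z\cap(-\pi d^4,\pi d^4].
$$
By Lemma 10,
$$
d!\,Z_{h_z}(t)\le e^{o(1)}\Big(\sum_ke^{-\beta\psi(k)}\Big)^d .
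$$

**Step 3: the sum for one particle.** We bound $\psi$ in three ranges.

- If $|k|\ell\le\epsilon$, Taylor's formula gives $\psi(k)\ge(1-\epsilon)k^2\ell^2/3$.
- If $\epsilon<|k|\ell\le\pi$, the bound $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$ gives $\psi(k)\ge\epsilon^2/8$.
- If $|k|\ell>\pi$, the formula for the Dirichlet kernel gives $|\mathbb E\cos(k\zeta/d^4)|\le\pi/(2\ell|k|)\le1/2$, so $\psi(k)\ge1$.

Since $\log d\ll t\ll d^2$, it follows that
$$
\sum_ke^{-\beta\psi(k)}\le1+\frac d{2\pi}\int_{\mathbb R}e^{-(1-C\epsilon)Dtk^2/2}\,dk+d^5e^{-\beta\epsilon^2/8}\le(1+C\epsilon+o(1))\frac d{\sqrt{2\pi Dt}} .
$$
Using $(d!)^{1/d}\sim d/e$ and letting $\epsilon\to0$ proves the theorem. ∎

## D Proofs for Section 5 (Gain from Deformations)

### D.1 Proof of Theorem 6 (exact gain)

The statements on $\Gamma_h$ are Theorems 4 and 5 at $t=(d-1)/s$, together with Stirling's formula. Since $\log\Gamma_h\le d\log d$,
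$$
\frac{r_n(h)}{r_n(\mathrm{Id})}=\Gamma_h^{-2s/(2s+d-1)}\sim\big(\Gamma_h^{1/d}\big)^{-2s}.
$$
Part (a) follows from Theorem 3(a) and $M_n(\mathrm{Id})\sim r_n(\mathrm{Id})$.

In (b), $\log\Gamma_{h_z}\sim\frac d2\log d$. The assumption on $n$ thus gives $n\ge\Gamma_{h_z}^{(d-1)/(2s)}$ for large $d$, so the two sides of Theorem 3(a) agree. Part (c) follows from (2). ∎

### D.2 Proof of Corollary 7 (best weights)

A tile of length 3 has total squared displacement 8 and is followed by a singleton, which gives an average of 2 on these four sites. Every other site has squared displacement at most 1. Hence $D_h\le2$ for every weight supported on $\Phi_2$, and Theorem 6(a) gives the lower bound.

As $z\to\infty$, we have $q_z\to0$ and $zq_z^4\to1$, so $D_z\to2$ by (1). Applying Theorem 6(b) with arbitrarily large fixed $z$ gives the matching upper bound. ∎
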